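# Tracking Arm Switches in Bandits When the Environment Reacts

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial bandits one wants to compete with every arm sequence made of $S$ segments, without being told $S$. The optimal rate $\sqrt{KST}$ is now known to be attainable against an oblivious adversary, and unattainable against one that sees every pull. Many environments, other learners in particular, lie between these extremes. We determine the price of adaptation there, up to logarithmic factors.

Suppose the adversary sees the pulls through a channel of $\chi^2$-diameter $\alpha^2$, with delay $d$. One procedure, which knows none of $S,\alpha,d$, has regret

$$\tilde O\Big(\sqrt{KST}+\min\big\{S\sqrt{KT},\ \sqrt{K\alpha}\,S^{1/4}T^{3/4},\ T\sqrt{K/d}\big\}\Big).$$

No procedure with optimal static regret does better, and we give the whole trade-off between static and switching regret.

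We also determine this trade-off for learners that follow a common protocol in a time-varying game. With static regret $\sqrt T$, the best switching regret is $\min\{S\sqrt T,\ T^{5/6}+S^{1/3}T^{2/3}\}$. Thus $\sqrt{ST}$ is out of reach even for two cooperating players in a zero-sum game sequence fixed in advance.

## 1 Introduction

In a multi-armed bandit, a learner pulls one of $K$ arms in each of $T$ rounds and sees only that arm's loss. When good arms change over time, the natural yardstick is the *switching regret* $R_S$ against the best arm sequence with at most $S$ segments. The static regret is $R_1$.

EXP3.S attains $\tilde O(\sqrt{KST})$ when tuned with $S$ (Auer et al., 2002), and a long line of work has sought to remove this tuning. Auer et al. (2019) did so for piecewise stationary losses. Suk and Kpotufe (2022) showed that only *significant* shifts need be counted, and left the general switching problem open. Zhang (2026) settled it.

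These results all assume an oblivious adversary. They rest on rare random bursts of exploration, and a burst is informative only if the environment behaves as it would have without it. Marinov and Zimmert (2021) showed that adaptation is impossible when the adversary sees every pull. To our knowledge, the only guarantee compatible with optimal static regret in a reacting environment has been $S\sqrt{KT}$, which is vacuous for $S\ge\sqrt{T/K}$.

Yet an environment that reacts seldom sees the learner perfectly. A competitor, for instance, may see only its own noisy payoffs. We show that any constant amount of noise restores sublinear regret for $S$ up to $T/\mathrm{polylog}(T)$, and we find the exact rates. For fixed $K$ and static regret $\tilde O(\sqrt T)$, they are as follows.

| Environment | Optimal $R_S$, up to logarithms |
|---|---|
| Oblivious (Zhang, 2026) | $\sqrt{ST}$ |
| Sees pulls with delay $d$ (Theorems 1, 2) | $\min\{S\sqrt T,\ \sqrt{ST}+T/\sqrt d\}$ |
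| Other learners, common protocol (Theorem 3) | $\min\{S\sqrt T,\ T^{5/6}+S^{1/3}T^{2/3}\}$ |
| Sees pulls through constant noise (Theorems 1, 2) | $\min\{S\sqrt T,\ S^{1/4}T^{3/4}\}$ |
| Sees every pull (Marinov and Zimmert, 2021) | $\min\{S\sqrt T,\ T\}$ |

The governing quantity is the number $n$ of pulls that the learner can *hide* in a segment. Finding an arm with advantage $\Delta$ costs about $K/\Delta$. Exploiting it earns $n\Delta$ before the adversary can notice. Exploration therefore pays for itself when $\Delta\gtrsim\sqrt{K/n}$, and the regret is $T\sqrt{K/n}$. A segment of length $m$ hides $d$ pulls under delay, and about $\sqrt m/\alpha$ pulls under noise. Our procedure explores at every intensity at once, so that some of its exploration is hidden whatever $\alpha$ and $d$ are.

### 1.1 Further Discussion on Related Work

The closest work is Zhang (2026), and our procedure follows its architecture. That architecture has a main learner, challengers on dyadic intervals whose prior favors the main learner, and a learning rate that doubles once the challengers have earned enough credit. Random multi-scale replays appear earlier in Auer et al. (2019), Wei and Luo (2021), Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023). We add challengers of low intensity, isolate them from one another, and replace obliviousness with a change of measure.

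That about $\sqrt m$ deviations can be hidden in $m$ noisy observations is the square-root law of covert communication (Bash et al., 2013). Our Lemma 2 is a form of the composition argument in differential privacy (Dwork et al., 2010). We also use fixed share (Herbster and Warmuth, 1998) and implicit exploration (Kocák et al., 2014; Neu, 2015).

Lower bounds for adversaries that see every pull are due to Marinov and Zimmert (2021) and, for deterministic losses, Qian and Wei (2026). Theorem 2 builds on the idea in those works of ending a favorable phase once the learner explores it.

Time-varying games have been studied with full information (Zhang et al., 2022), and with bandit feedback under bounds on how much the game changes (Jiang et al., 2024). Theorem 3 places no limit on the changes.

## 2 Problem Setting

Let $2\le K\le T$. We take $T$ to be a power of two, appending rounds with zero losses if needed.

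In round $t$ the adversary chooses losses $\ell_t\in[0,1]^K$ and a channel $Q_t$, which is a distribution $Q_t(\cdot\mid a)$ for each arm $a$. The learner pulls $A_t$ and sees $\ell_t(A_t)$. A signal $Z_t\sim Q_t(\cdot\mid A_t)$ is then generated.

**Definition 1.** Let $\alpha\in[0,\infty]$ and $d\ge1$. An *$(\alpha,d)$-adversary* chooses $(\ell_t,Q_t)$ as a function of a private random seed and of $Z_1,\dots,Z_{t-d}$, subject to

$$\chi^2\big(Q_t(\cdot\mid a)\,\big\|\,Q_t(\cdot\mid a')\big)\le\alpha^2\qquad\text{for all }a,a'.$$

The case $\alpha=0$ is the oblivious adversary, and $(\alpha,d)=(\infty,1)$ is the fully adaptive one. Nothing limits how strongly the adversary responds to its signals.

For $1\le S\le T$, let $\mathcal U_S$ be the set of sequences in $[K]^T$ with at most $S$ constant segments. The switching regret is

$$R_S=\mathbb E\max_{u\in\mathcal U_S}\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(u_t)\big).$$

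The comparator is chosen in hindsight and evaluated on the losses that occurred.

**Time-varying games.** There are $N$ players with $K$ actions each. The loss functions $\ell^i_t:[K]^N\to[0,1]$ are fixed in advance. Player $i$ sees only her loss at the joint action. Her regret $R^i_S$ is defined as above, with $\ell_t(a)=\ell_t^i(a,A_t^{-i})$. A protocol is *uncoupled* if the players neither communicate nor share randomness. It is *centralized* if one controller chooses all actions and sees all incurred losses.

**Notation and standard tools.** Write $\ell(p)=\sum_ap(a)\ell(a)$, $L=1+\log_2T$ and $\iota=20\ln T$. The letters $c,C$ denote positive constants. We use two published results.

- *Freedman (1975).* Suppose a martingale has increments bounded by $R$ and total conditional variance at most $V$. With probability $1-\delta$, all its partial sums are at most $C(\sqrt{V\ln(2/\delta)}+R\ln(2/\delta))$ in absolute value.
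- *Auer et al. (2002, Theorem 5.1).* For each horizon $m$, some distribution over loss tables forces expected static regret $\frac1{20}\min\{m,\sqrt{Km}\}$.

Applying the second result to $S$ independent blocks gives an oblivious adversary with

$$R_S\ge\tfrac1{40}\min\{T,\sqrt{KST}\}.\tag{1}$$

## 3 Results Overview

Let $B\in[\sqrt{KT},T]$ be a budget for the static regret, and define

$$\Phi(S)=\sqrt{KST}+\min\Big\{\frac{KST}{B},\ \sqrt{K\alpha}\,S^{1/4}T^{3/4},\ T\sqrt{\frac Kd}\Big\}.$$

**Theorem 1.** The procedure COVERT of Section 4, given only $K$, $T$ and $B$, satisfies

$$R_S\le C\log^5(T)\,\big(B+\Phi(S)\big)$$

for all $S$, $\alpha$ and $d$, against every $(\alpha,d)$-adversary. In particular, $R_1=\tilde O(B)$ against every adaptive adversary.

The choice $B=\sqrt{KT}$ needs no knowledge of the environment and gives the rate in the abstract. The bound is tight in all six parameters.

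**Theorem 2.** Suppose an algorithm has $R_1\le B$ against all $(\alpha,d)$-adversaries. Then for every $S$, some $(\alpha,d)$-adversary forces

$$R_S\ge c\min\{T,\Phi(S)\}/\log T.$$

The proof is in Appendix A. Theorem 1 has two immediate consequences, both with $B=\sqrt{KT}$.

**Corollary 1 (Significant shifts).** Suppose an $(\alpha,d)$-adversary draws $\ell_t$ with conditional mean $\mu_t$ given the past. Suppose $(\mu_t)$ almost surely has at most $\tilde L$ significant shifts in the sense of Suk and Kpotufe (2022). Then

$$\mathbb E\sum_t\big(\mu_t(A_t)-\min_a\mu_t(a)\big)=\tilde O\big(\Phi(\tilde L+1)\big).$$

*Proof.* By their definition, each of the at most $S=\tilde L+1$ phases $I$ has an arm whose total gap on $I$ is at most $\sqrt{K|I|}$. These arms form a sequence in $\mathcal U_S$ with total gap at most $\sqrt{KST}$. By Azuma's inequality and a union bound over arms and intervals, replacing means by losses costs $C\sqrt{ST\log T}$. ∎

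So the rate $\sqrt{K(\tilde L+1)T}$ survives whenever $\alpha^2\le(\tilde L+1)/T$ or $d\ge T/(\tilde L+1)$.

**Corollary 2 (Arbitrary opponents).** In a time-varying game, suppose each opponent of player $i$ sees only her own loss plus independent $\mathcal N(0,\sigma^2)$ noise. Whatever the opponents do, even in collusion, COVERT gives player $i$ the bound of Theorem 1 with $\alpha^2=e^{(N-1)/\sigma^2}-1$.

*Proof.* Take $Z_t$ to be the opponents' observations. The $\chi^2$-divergence between $\mathcal N(v,\sigma^2I)$ and $\mathcal N(v',\sigma^2I)$ is $e^{\|v-v'\|^2/\sigma^2}-1$. ∎

If the games are fixed in advance and all players cooperate, one might hope to recover the oblivious rate. This is impossible. Define

$$\Psi(S)=\min\Big\{\frac{ST}{B},\ \frac{T}{B^{1/3}}+S^{1/3}T^{2/3}\Big\}.$$

**Theorem 3.** Let $N\ge2$, $K\ge3$ and $\sqrt T\le B\le\sqrt{ST}$.

**(a)** If a centralized protocol guarantees $\max_iR_1^i\le B$ in every time-varying game, then $\max_iR_S^i\ge c\,\Psi(S)$ in some time-varying game. Two-player zero-sum games with at most three actions suffice.

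**(b)** Given $B$ and $S$, there is an uncoupled protocol such that, in every time-varying game and for every player $i$,

$$R_1^i\le C\log^5(T)\,B,\qquad R_S^i\le C\log^5(T)\,\Psi(S).$$

Here $C$ depends only on $N$ and $K$.

The proofs are in Appendices B and C.

**Remark 1.** Unlike Theorem 1, part (b) is tuned to $S$. However, for $B=\sqrt T$, the protocol tuned to $\lfloor\sqrt T\rfloor$ attains $\tilde O(\Psi(S))$ for all $S\le\sqrt T$ at once (Appendix C.2).

## 4 Algorithm

All losses are estimated in the same way. If the loss of arm $a$ is observed with probability $\pi$, its estimate with offset $\eta$ is

$$x(a)=\frac{\ell_t(a)\,\mathbf 1\{\text{observed}\}}{\pi+\eta}.\tag{2}$$

**The base learner** has a rate $\lambda$ and a distribution $p_t$, initially uniform. It is selected with some probability $\omega$, and then pulls an arm drawn from $p_t$. It forms $x_t(a)$ by (2) from its own pulls only, with $\pi=\omega p_t(a)$ and offset $\lambda$. In every round it computes a *score* $b_t$ and updates:

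$$b_t=-\frac1\lambda\ln\sum_ap_t(a)e^{-\lambda x_t(a)},\qquad p_{t+1}(a)=(1-T^{-2})\,p_t(a)e^{\lambda(b_t-x_t(a))}+\frac1{KT^2}.$$

**A probe** $(J,\eta,\rho)$ runs on a dyadic interval $J=\{k2^j+1,\dots,(k+1)2^j\}$, with rate $\eta$ and intensity $\rho$. It holds weights $w(0)=1$ and $w(a)$ for $a\in[K]$, the latter initially $1/(KT)$. Write $W=\sum_{j=0}^Kw(j)$ and $\bar w=w/W$.

When selected, the probe draws $j\sim\bar w$. If $j\ge1$ it pulls $j$. If $j=0$ it pulls from $p_t$ and discards the result. It forms $x'_t(a)$ by (2) from its own pulls, with $\pi=\rho\bar w(a)$ and offset $\eta$. In every round of $J$ it updates

$$w(a)\leftarrow w(a)\,e^{\eta(b_t-x'_t(a))}.$$

Let $\mathcal D=\{1,\frac12,\dots,\frac1T\}$ and $\rho_0=1/(48L^2)$.

> **Algorithm 1: COVERT.** Start with the $\lambda\in\mathcal D$ for which $B\le\lambda KT<2B$. Each *episode* begins with a fresh base learner of rate $\lambda$ and with credit $\Gamma=0$. In round $t$:
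>
> 1. Consider each dyadic $J$ starting at $t$, each $\eta\in\mathcal D$ with $\eta\ge\lambda$, and each $\rho\in\rho_0\mathcal D$. Launch the probe $(J,\eta,\rho)$ independently with probability $\lambda/\eta$.
> 2. Select the base learner with probability $\omega=\frac12$, or a running probe with probability equal to its intensity. With the remaining probability the round is *idle*: pull from $p_t$ and discard the result.
> 3. Update the base learner and all running probes.
> 4. Each probe that ends at $t$ adds $\min\{\frac\rho\eta\ln W,\ \frac\iota\lambda\}$ to $\Gamma$.
> 5. If $\Gamma\ge8L^3\lambda KT$ and $\lambda<1$, discard all probes, double $\lambda$, and begin a new episode.

The running probes have total intensity at most $2L^2\rho_0$, so each round is idle with probability at least $\frac14$. There are at most $L$ episodes, and $\lambda^2KT\ge1$ in each.

Two features matter in the analysis. Until it ends, a probe affects the rest of the algorithm only through the adversary. Also, its pulls are diluted among the idle rounds.

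## 5 Regret Analysis

We condition on the adversary's seed throughout. Let $\mathbb E_t$ condition on the past and on the launches of round $t$. Statements about one episode are conditional on the history before that episode.

### 5.1 Estimating Losses over an Interval

**Lemma 1.**

(i) The estimate (2) satisfies $0\le\ell_t(a)-\mathbb E_tx(a)\le\frac{\eta}{\pi+\eta}$ and $\mathbb E_tx(a)^2\le\frac1{\pi+\eta}$. Over a fixed interval, $\sum_t(x_t(a)-\ell_t(a))\le10\ln(T)/\eta$ with probability at least $1-T^{-10}$.

(ii) We have $0\le b_t\le1/\omega$ and $\ell_t(p_t)-2\lambda K/\omega\le\mathbb E_tb_t\le\ell_t(p_t)$.

(iii) For every arm $a$ and every interval $I$ on which the base learner runs, $\sum_{t\in I}(b_t-x_t(a))\le5\ln(T)/\lambda$.

The same holds for random observations in $[0,1]$, with $\ell_t$ replaced by their conditional mean.

*Proof.* (i) The two moment bounds are immediate. For $v=\eta\ell_t(a)\mathbf 1\{\text{observed}\}/\pi$, we have $\eta x(a)\le v/(1+v)\le\ln(1+v)$. Hence $\mathbb E_te^{\eta x(a)}\le1+\eta\ell_t(a)\le e^{\eta\ell_t(a)}$, and Markov's inequality applies.

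(ii) For $x\ge0$ and any distribution $p$,

$$\sum_ap(a)x(a)-\frac\lambda2\sum_ap(a)x(a)^2\ \le\ -\frac1\lambda\ln\sum_ap(a)e^{-\lambda x(a)}\ \le\ \sum_ap(a)x(a).\tag{3}$$

Combine this with (i).

(iii) Telescope $p_{t+1}(a)\ge(1-T^{-2})p_t(a)e^{\lambda(b_t-x_t(a))}$, using $1/(KT^2)\le p_t(a)\le1$. ∎

By a union bound, an event $\mathcal E$ of probability at least $1-3T^{-6}$ has the following two properties. First, for all arms $a$ and all intervals $I$ in the episode,

$$\sum_{t\in I}(b_t-\ell_t(a))\le\iota/\lambda.\tag{4}$$

Second, since $W\ge w(a)$, every probe that completes its interval ends with

$$\frac1\eta\ln W\ge\max_a\sum_{t\in J}(b_t-\ell_t(a))-\iota/\eta.\tag{5}$$

### 5.2 Decomposing the Total Regret

For an episode $e$, let $X_e=\max_{u\in\mathcal U_S}\sum_{t\in e}(b_t-\ell_t(u_t))$.

**Proposition 1.** Against every adaptive adversary, $R_S\le8L^3B+\mathbb E\sum_eX_e$.

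*Proof.* The expected loss in round $t$ is

$$\mathbb E_t\ell_t(A_t)=\ell_t(p_t)+\sum_{\text{running probes}}\rho\sum_a\bar w(a)\big(\ell_t(a)-\ell_t(p_t)\big).$$

Apply (3) to $\bar w$ with rate $\eta$, giving index $0$ the value $b_t\le2$. With Lemma 1, this yields

$$\frac\rho\eta\,\mathbb E_t\ln\frac{W_{t+1}}{W_t}\le\rho\sum_a\bar w(a)\big(\ell_t(p_t)-\ell_t(a)\big)+2\eta K.$$

Initially $\frac\rho\eta\ln W\le\frac1{\eta T}\le\eta K$. When the probe stops, $\frac\rho\eta\ln W$ is nonnegative and at least the credit it adds. In expectation, a launched probe therefore costs at most $3\eta K|J|$ minus its credit.

Each probe is launched with probability at most $\lambda/\eta$, and $\sum_J|J|=LT$. The terms $3\eta K|J|$ thus have expected sum at most $3L^3\lambda KT$. Using also $\ell_t(p_t)\le\mathbb E_tb_t+4\lambda K$, we get

$$\mathbb E\sum_{t\in e}\ell_t(A_t)\le\mathbb E\Big[\sum_{t\in e}b_t+4L^3\lambda_eKT-\Gamma_e\Big],$$

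where $\Gamma_e$ is the final credit. If episode $e+1$ begins, then $\Gamma_e\ge4L^3\lambda_{e+1}KT$. On summing over episodes, only the first episode's cost remains, and it is at most $8L^3B$. ∎

### 5.3 Hiding a Probe from the Adversary

The advantage of an arm on an interval may be rare and large, so closeness in total variation would not suffice. We need a multiplicative comparison.

**Lemma 2.** Let $P,P'$ be laws of $(O_1,\dots,O_m)$. Suppose that, given the past, the density of $O_t$ under $P'$ with respect to $P$ is $1+\zeta_t$, where

$$\zeta_t\ge-\frac1{12L},\qquad\mathbb E_P[\zeta_t^2\mid O_{<t}]\le\frac1{9L^2m}.$$

Then $\mathbb E_Pf\le2\,\mathbb E_{P'}f+1/T$ for every $f$ with $0\le f\le2T$.

*Proof.* Let $k=2L+1$. Taylor's theorem gives $(1+\zeta)^{-k}\le1-k\zeta+k^2\zeta^2$ for $\zeta\ge-1/(12L)$. Each $\zeta_t$ has conditional mean zero under $P$, so $\Lambda=\prod_t(1+\zeta_t)$ satisfies $\mathbb E_P\Lambda^{-k}\le e$. Hence $P(\Lambda<\frac12)\le e2^{-k}=e/(8T^2)$. Off this event, $f\le2\Lambda f$. ∎

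Fix an episode and a rate $\eta\ge\lambda$ in $\mathcal D$. For dyadic $J$, define

$$g_J=\mathbf 1\{J\text{ lies in the episode}\}\Big(\max_a\sum_{t\in J}(b_t-\ell_t(a))-\frac\iota\eta\Big)_+.$$

**Definition 2.** Let $m\le T$ be a power of two and $\rho\in\rho_0\mathcal D$. The pair $(m,\rho)$ is *covert* if $m\le d$ or $\rho\alpha\sqrt m\le\rho_0$.

**Proposition 2.** If $(m,\rho)$ is covert and $|J|\le m$, then

$$\mathbb Eg_J\le\frac{2\eta}\lambda\,\mathbb E\big[g_J\mathbf 1\{(J,\eta,\rho)\text{ is launched}\}\big]+\frac1T.$$

*Proof.* Condition on the history before $J$, with the episode still running. Let $P'$ and $P$ be the laws given that the probe is launched and is not launched, respectively. It suffices to show $\mathbb E_Pg_J\le2\mathbb E_{P'}g_J+1/T$.

For $t\in J$, let $O_t$ list:

- the other probes launched in round $t$;
- the outcome of step 2, with "idle" and "our probe" merged into one symbol $\perp$;
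- the draws made by the selected component, unless the outcome is $\perp$;
- the signal $Z_t$.

If the episode ends inside $J$, the remaining entries are blank. This record determines the losses, the base learner, the other probes, and the credit booked before the last round of $J$. It therefore determines $g_J$.

Given $O_{<t}$, the first three items have the same law under $P$ and $P'$. So does the signal, unless the outcome is $\perp$.

If $m\le d$, the losses in $J$ do not depend on the signals generated in $J$. The record without its signals then determines $g_J$ and has the same law under $P$ and $P'$.

Now suppose $\rho\alpha\sqrt m\le\rho_0$. Let $\nu\ge\frac14$ be the probability of $\perp$. Given $\perp$, the pull has law $p_t$ under $P$. Under $P'$ it has law $(1-\frac\rho\nu)p_t+\frac\rho\nu\tilde p_t$, where $\tilde p_t$ is the conditional law of our probe's pull given $O_{<t}$. Writing $Q_tp=\sum_ap(a)Q_t(\cdot\mid a)$, we have

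$$\zeta_t=\mathbf 1\{\perp\}\,\frac\rho\nu\Big(\frac{d(Q_t\tilde p_t)}{d(Q_tp_t)}(Z_t)-1\Big)\ge-4\rho_0.$$

Joint convexity of $\chi^2$ gives $\mathbb E_P[\zeta_t^2\mid O_{<t}]\le16\rho^2\alpha^2\le16\rho_0^2/m$. Lemma 2 applies. ∎

### 5.4 Bounding the Regret Within Each Episode

**Proposition 3.** In every episode, $\mathbb EX_e\le S\iota/\lambda+1$. Moreover, for every covert pair $(m,\rho)$,

$$\mathbb EX_e\le C\iota^3\sqrt{(S+T/m)KT/\rho}.$$

*Proof.* The first bound follows from (4) and $X_e\le2T$.

Put $n=S+T/m$ and $\eta^*=\iota^{-1}\sqrt{\rho n/(KT)}\le1$. If $\eta^*\le\lambda$, the first bound implies the second. Otherwise $\lambda<1$, and we pick $\eta\in\mathcal D$ with $\eta\ge\lambda$ and $\eta^*/2<\eta\le\eta^*$.

For any $u\in\mathcal U_S$, the episode splits into at most $2Ln$ dyadic intervals of length at most $m$ on which $u$ is constant. Hence

$$X_e\le\frac{2Ln\iota}\eta+\sum_{|J|\le m}g_J.\tag{6}$$

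On $\mathcal E$, by (4) and (5), a launched probe $(J,\eta,\rho)$ adds at least $\rho g_J$ to the credit. At most $L^3$ probes end in any round, so the final credit is at most

$$8L^3\lambda KT+L^3\iota/\lambda\le2L^3\iota\lambda KT.$$

Off $\mathcal E$, we use $\sum_Jg_J\le2LT$. Summing Proposition 2 over the fewer than $2T$ dyadic intervals gives

$$\mathbb E\sum_{|J|\le m}g_J\le\frac{2\eta}{\lambda\rho}\big(2L^3\iota\lambda KT+6LT^{-5}\big)+2\le\frac{C\iota^4\eta KT}\rho.$$

Substitute this into (6). ∎

### 5.5 Summing the Regret over Episodes

We bound $\mathbb E\sum_eX_e$ in three ways.

*Any adversary.* The rates double, so the first bound of Proposition 3 sums to at most $2\iota KST/B+L$.

*Delay.* Take $\rho=\rho_0$, and let $m$ be the largest power of two not exceeding $\min\{d,T\}$. Summing over at most $L$ episodes gives $C\log^5(T)\big(\sqrt{KST}+T\sqrt{K/d}\big)$.

*Noise.* Let $m$ be the largest power of two not exceeding $T/S$. If $\alpha\sqrt m>T$, then $\sqrt{K\alpha}\,S^{1/4}T^{3/4}\ge T$ and there is nothing to prove. Otherwise the largest covert $\rho$ has $\rho_0/\rho\le1+2\alpha\sqrt m$. The sum is then at most

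$$C\log^5(T)\sqrt{KST\big(1+2\alpha\sqrt{T/S}\big)}.$$

Together with Proposition 1, the three bounds prove Theorem 1. ∎

## 6 Conclusion

Adapting to an unknown number of switches does not require an oblivious environment. Its price is set by how many pulls the learner can hide, and one procedure pays the optimal price without knowing how closely it is watched. In games a polynomial price remains even when every player cooperates.

We have not optimized logarithmic factors, nor the dependence on $N$ and $K$ in Theorem 3(b). Two further questions remain open. The first is whether one protocol attains $\Psi(S)$ for all $S>\sqrt T$ at once. The second is whether Corollary 1 is tight for algorithms that need not control static regret in changing environments.

## Appendix A. Proof of Theorem 2

By (1) we may assume $\alpha>0$. Let $k=K-1$ and $m=\lfloor T/S\rfloor$. For a small constant $c_0$, and then a large constant $C_0$, set

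$$n_0=\Big\lceil C_0\ln(T)\max\Big\{\frac dk,\frac{\sqrt m}{\alpha k},\frac{B^2}{k^2S^2}\Big\}\Big\rceil,\qquad n=kn_0,\qquad\Delta=\frac{c_0}{\sqrt{n_0\ln T}}.$$

Then $\Delta nS\ge160B$, and

$$\Delta T\ge\frac{c}{\ln T}\min\Big\{T,\ \frac{KST}B,\ \sqrt{K\alpha}\,S^{1/4}T^{3/4},\ T\sqrt{\frac Kd}\Big\}.$$

In view of (1), it suffices to force $R_S\ge c\Delta T$. If $n_0>m/2$, then (1) already does so. Assume $n_0\le m/2$.

**The adversary.** Use $S$ blocks of length $m$. In leftover rounds all losses are $\frac12$. Arm 1 always has loss $\frac12$.

Independently in each block, with probability $\frac1{10}$, a uniformly random arm in $\{2,\dots,K\}$ is *planted*. While the block is *live*, the planted arm has Bernoulli$(\frac12-\Delta)$ losses and the other arms $a\ge2$ have Bernoulli$(\frac12+\Delta)$ losses. Once the block is *closed*, all its remaining losses are $\frac12$. A block without a planted arm stays live and uses a constant signal.

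Let $\varepsilon\in[0,1)$ solve $(1-\varepsilon)^2=\alpha^2\varepsilon$, with $\varepsilon=0$ if $\alpha=\infty$. In a planted block, $Z_t$ is Bernoulli$(\frac12)$ if the planted arm is pulled, and Bernoulli$(\frac\varepsilon2)$ otherwise. Both $\chi^2$-divergences are at most $\alpha^2$. The adversary sums $(2Z_t-\varepsilon)/(1-\varepsilon)$ over the block's delivered signals, and closes the block when the sum reaches $2n$.

This sum, minus the number of pulls of the planted arm in the same rounds, is a martingale. Its increments are bounded by $2/(1-\varepsilon)\le2+2/\alpha$. Up to the $3n$-th pull, its variance is at most $2m/\alpha^2+6n$. By Freedman's inequality and the choice of $n$, it stays within $n$ of zero up to that pull, with probability $1-T^{-4}$. On this event:

- the block closes only after at least $n$ pulls of the planted arm;
- the planted arm is pulled at most $3n+d\le4n$ times while the block is live.

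**One block.** Condition on the earlier blocks. Let $P_0$ be the law with no planted arm, and $P_a$ the law with $a$ planted. Let $N_a$ count the pulls of $a$ while the block is live, and put $M=\sum_{a\ge2}\mathbb E_0N_a$.

Closing the block can only decrease $N_a$. Without closing, $\min\{N_a,n_0\}$ depends on arm $a$ only through its first $n_0$ observed losses. By Hoeffding's inequality and the choice of $\Delta$, their likelihood ratio $dP_a/dP_0$ exceeds $2$ with $P_a$-probability at most $T^{-4}$. Hence

$$\mathbb E_a\min\{N_a,n_0\}\le2\,\mathbb E_0N_a+T^{-3}.$$

When $N_a\le4n$, we have $N_a\le4k\min\{N_a,n_0\}$. Averaging over $a$ gives

$$\frac1k\sum_a\mathbb E_aN_a\le8M+5T^{-2},\qquad\frac1k\sum_aP_a(N_a\ge n_0)\le\frac{2M}n+T^{-3}.\tag{7}$$

**Static regret.** By (7), the block's expected regret against arm 1 is at least

$$\Delta(0.9M-0.8M)-T^{-2}.$$

Summing over blocks and using $R_1\le B$, we get $\mathbb E\sum M\le20B/\Delta\le nS/8$.

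**Switching regret.** Let the comparator play the planted arm in planted blocks, and arm 1 in the others. In terms of mean losses, the regret of every round is nonnegative. A planted block with $N_a<n_0$ and an accurate count stays live, and contributes at least $\Delta m/2$. By (7),

$$R_S\ge\frac{\Delta m}{20}\Big(S(1-T^{-3}-T^{-4})-\frac2n\,\mathbb E\sum M\Big)\ge\frac{\Delta mS}{40}\ge\frac{\Delta T}{80}.\qquad∎$$

## Appendix B. Proof of Theorem 3(a)

Extra actions duplicate existing ones, and extra players are dummies. The row player chooses $s$ and the column player chooses $v$. The row loss is Bernoulli with mean $\frac12+G(s,v)/16$, where $|G|\le4$. The column loss is one minus the row loss. All tables are drawn in advance, with entries independent given their means. It suffices to prove the bound on average over the tables.

The function $G$ is constant on each of at most $S$ blocks of equal length $m$, and is zero in leftover rounds. Against comparators $(s',v')$, the two players' mean regrets in a round sum to

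$$\tfrac1{16}\big[G(s_t,v')-G(s',v_t)\big].\tag{8}$$

If comparators are chosen blockwise in hindsight, passing from means to realized losses costs $O(\sqrt m)$ per block in expectation, and $C\sqrt{ST}$ in all. Since (1) also applies to the row player, it suffices to bound the sum of (8) from below. We give two constructions, one for each summand in $\Psi$.

We will use that changing $G(s,v)$ by $2h$ changes the law of an observation by at most $h^2/12$ in KL divergence. Bars denote averages over a block.

### B.1 A Drifting Equilibrium

Use $n=\min\{S,\lfloor B^{2/3}\rfloor\}$ blocks of length $m=\lfloor T/n\rfloor$. Set $\Delta=n/(10^4B)$ and $h=4\Delta$, so that $h^2n\le\frac1{16}$.

Let $x_1,\dots,x_n$ be a random walk from $x_0=0$ with fair steps $\pm h$, frozen once $|x_j|\ge\frac12$. By Kolmogorov's inequality, it freezes with probability at most $\frac14$. In block $j$,

$$G(s,v)=v(x_j-s)-\Delta|v|,\qquad s\in\{-1,1\},\ v\in\{-1,0,1\}.$$

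Draw a sign $u$ whose conditional mean, given everything else, is $x_n$. The walk is a martingale, so $\mathbb E[-G(u,v_t)]=\Delta\,\mathbb E|v_t|$. The static comparators $(u,0)$ in (8) therefore give

$$\mathbb E\sum_t|v_t|\le32B/\Delta.$$

Only rounds with $v_t\ne0$ carry information. Condition on the walk and the play before block $j$, with the walk not yet frozen. Let $n_j$ be the conditional expected number of informative rounds in the block. By Pinsker's inequality, the laws of the block under $x_j=x_{j-1}\pm h$ are within total variation $h\sqrt{n_j}$. So the conditional mean of $|x_j-\bar s_j|$ is at least $h(1-h\sqrt{n_j})$. By Jensen's inequality,

$$\sum_j\mathbb E|x_j-\bar s_j|\ge h\Big(\frac{3n}4-h\sqrt{32nB/\Delta}\Big)\ge\frac{hn}2=2\Delta n.$$

Now take $s'=u$ and $v'=\operatorname{sign}(x_j-\bar s_j)$ in block $j$. The expected sum of (8) is at least

$$\frac m{16}\sum_j\big(\mathbb E|x_j-\bar s_j|-\Delta\big)\ge\frac{\Delta T}{32}\ge c\min\{ST/B,\ T/B^{1/3}\}.$$

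### B.2 An Opportunity That Is Punished

Use $S$ blocks of length $m=\lfloor T/S\rfloor$. Set

$$\Delta=\min\Big\{\frac S{10^4B},\ \frac1{2m^{1/3}}\Big\},\qquad\gamma=\frac1{2m\Delta^2}\ge\Delta.$$

We aim for regret $c\Delta T$. If $m\Delta^2<1$, this follows from (1), so assume $\gamma\le\frac12$. Each block has an independent fair sign $\theta$, and

$$G(s,v)=v(\theta\Delta-s)+\gamma s,\qquad s,v\in\{0,1\}.$$

Against the static comparators $(0,0)$, the bracket in (8) averages to $D=\gamma\bar s-\theta\Delta\bar v$ over the block. Against the block's best comparators it averages to $D+F$, where

$$F=(\theta\Delta-\bar s)_++(\bar v-\gamma)_+.$$

If $\theta=+1$, then $D\ge-\gamma F$. If $\theta=-1$, then $D\ge\gamma\bar s$.

Condition on the earlier blocks, and let $P_\pm$ be the laws under the two signs. Let $H=\{\bar s\ge\Delta/2,\ \bar v\le2\gamma\}$. Markov's inequality gives $P_+(H)\ge1-2\,\mathbb E_+F/\Delta$.

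Only rounds with $v_t=1$ depend on $\theta$, and $H$ is decided using at most $2\gamma m$ such observations. Pinsker's inequality therefore gives $P_-(H)\ge P_+(H)-\frac14$. Thus

$$\mathbb ED\ge-\frac\gamma2\,\mathbb E_+F+\frac{\gamma\Delta}4P_-(H)\ge\frac{3\gamma\Delta}{16}-2\gamma\,\mathbb EF.$$

The static guarantee gives $m\sum\mathbb ED\le32B\le\gamma\Delta mS/16$, where the sum is over blocks. Hence $m\sum\mathbb EF\ge\Delta mS/16$. Since $D+F\ge F/2$, the expected sum of (8) is at least

$$c\Delta T\ge c\min\{ST/B,\ S^{1/3}T^{2/3}\}.$$

The larger of the bounds in B.1 and B.2 is at least $c\Psi(S)$. ∎

## Appendix C. Proof of Theorem 3(b)

Constants in this appendix depend on $N$ and $K$. For a small constant $c_1$, set

$$\rho=\max\{1/B,\ S/T\}^{1/3},\quad\lambda=\frac1B,\quad\eta=\rho^2,\quad\beta=(10+2K)\rho,\quad m=\Big\lfloor\frac{c_1}{\iota^2\rho^3}\Big\rfloor.$$

If $\Psi(S)=ST/B$, or if $\rho>c_1/\iota$, each player runs COVERT with budget $\min\{T,\sqrt KB\}$. Theorem 1 and the trivial bound $R_S\le T$ then suffice.

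Assume now that $\rho\le c_1/\iota$. We construct a protocol with $R_1^i\le C\iota B$ and $R_S^i\le C\iota^4\rho T$. The idea is that each player makes herself hard to influence. Her slow component is stable, and her fast component reads only about a $\rho$ fraction of her observations.

### C.1 The Protocol

Each player replaces her observed loss $\ell$ by an independent bit of mean $\frac14+\frac\ell2$. Let $\mu_t(a)$ be the mean of this bit, given the past and given that she plays $a$. She runs one base learner of rate $\lambda$ for all $T$ rounds.

At times she also runs a *helper* with intensity $\nu\in\{\rho,1-\rho\}$. We set $\nu=0$ when there is none. The helper holds a distribution $w$ on $\{0,\dots,K\}$, initially uniform. It pulls arm $a$ with probability $y(a)=\nu w(a)$. With the remaining probability $\omega=1-Y\ge\rho$, where $Y=\sum_ay(a)$, the base learner pulls.

The helper *records* a base pull with probability $\rho/\omega$. It records its own pull of $a$ with probability $\min\{1,\rho/y(a)\}$. The overall recording probabilities are thus $\rho$ and $\pi(a)=\min\{y(a),\rho\}$.

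Let $\hat x(0)$ be the recorded base bit divided by $\rho$, or zero if none is recorded. Let $\hat x(a)$ be the estimate (2) from recorded pulls of $a$, with probability $\pi(a)$ and offset $\eta$. Put $h(0)=0$ and $h(a)=\hat x(0)-\hat x(a)-\beta$. The helper updates by

$$z_t=\frac1\eta\ln\sum_jw(j)e^{\eta h(j)},\qquad w(j)\leftarrow(1-T^{-2})w(j)e^{\eta(h(j)-z_t)}+\frac1{(K+1)T^2}.$$

As in Lemma 1(iii), on any interval $I$ on which it runs,

$$\sum_{t\in I}z_t\ge\max_j\sum_{t\in I}h_t(j)-\iota/\eta\ \ge\ -\iota/\eta.\tag{9}$$

Time is cut into windows of length $m$. Let $\kappa=4\eta Km+\iota/\rho$ and $H=2\kappa\lceil T/m\rceil\le C\iota^3\rho^2T$. Each player starts with credit $\Gamma=0$. Before each window $J$, she computes $q=(B+\Gamma)/H$.

- **Stage I, while $q<1$.** With probability $q$ she runs a fresh helper of intensity $\rho$ on $J$. She then adds $\gamma_J=\rho(\sum_{t\in J}z_t+\iota/\eta)$ to $\Gamma$. If there is no helper, $\gamma_J=0$.
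- **Stage II, once $q\ge1$.** She runs one helper of intensity $1-\rho$ until the horizon.

By (9) and $z_t\le1/\rho$, we have $0\le\gamma_J\le m+\iota/\rho\le2B$.

### C.2 Paying for the Helpers

Fix a player. For any $S'$, Azuma's inequality over all intervals gives

$$R^i_{S'}\le2\,\mathbb E\max_{u\in\mathcal U_{S'}}\sum_t\big(\mu_t(A_t)-\mu_t(u_t)\big)+C\sqrt{\iota S'T}.\tag{10}$$

Since $\eta h\le1$, we have $z_t\le\sum_aw(a)(h(a)+\eta h(a)^2)$. By Lemma 1(i),

$$\mathbb E_th(a)\le\mu_t(p_t)-\mu_t(a)+\frac\eta{\pi(a)}-\beta,\qquad\mathbb E_th(a)^2\le3\Big(\frac1\rho+\frac1{\pi(a)}+1\Big).$$

Using $y(a)/\pi(a)\le1+y(a)/\rho$, we obtain

$$\nu\,\mathbb E_tz_t\le\sum_ay(a)\big(\mu_t(p_t)-\mu_t(a)\big)-(\beta-10\rho)Y+4\eta K.$$

Also $1/\omega\le1+Y/\rho$ and $\lambda\le\rho^2$. Lemma 1(ii) then gives $\mu_t(p_t)\le\mathbb E_tb_t+2\lambda K+2K\rho Y$. The terms in $Y$ cancel by the choice of $\beta$, so

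$$\mathbb E_t\mu_t(A_t)\le\mathbb E_t[b_t-\nu z_t]+2\lambda K+4\eta K\,\mathbf 1\{\nu>0\}.$$

A Stage I helper thus costs at most $\kappa-\gamma_J$. With $\Gamma$ the final credit, the terms $\kappa$ have expected sum at most $\mathbb E(B+\Gamma)/2$. If Stage II is reached, then $4\eta KT\le H/2\le(B+\Gamma)/2$. Since $\lambda T\le B$,

$$\mathbb E\sum_t\mu_t(A_t)\le\mathbb E\Big[\sum_tb_t-(1-\rho)\sum_{t\in\text{Stage II}}z_t\Big]+CB.\tag{11}$$

Lemma 1, (9), (10) and (11) give $R^i_{S'}\le C\iota S'B$ for every $S'$. This proves the static bound. Together with the bound on $R_S^i$ proved below, it also gives Remark 1.

### C.3 Hiding a Helper from the Other Players

Apply Freedman's inequality to $\hat x(0)$ and Lemma 1(i) to $\hat x(a)$. Conditionally on a helper's start, with probability $1-T^{-3}$, (9) gives for all its intervals $I$ and all arms $a$

$$\sum_{t\in I}z_t\ge\sum_{t\in I}\big(\mu_t(p_t)-\mu_t(a)\big)-2\beta|I|-C_1\iota/\eta.\tag{12}$$

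Let $\operatorname{seg}(u)$ count the segments of $u$. For a window $J$, define

$$g_J=\max_{u\in[K]^J}\Big(\sum_{t\in J}\big(\mu_t(p_t)-\mu_t(u_t)\big)-\operatorname{seg}(u)\,C_1\iota/\eta\Big)_+\le m.$$

**Lemma 3.** Condition on the history before a Stage I window $J$ of player $i$. Let $\mathbb E_{\rm on}$ and $\mathbb E_{\rm off}$ condition further on her running, or not running, a helper. Then

$$\mathbb E_{\rm off}\,g_J\le2\,\mathbb E_{\rm on}\,g_J+C\rho m.$$

*Proof.* Condition also on which other players run helpers. The *record* lists, for each round and each $j\ne i$, whether $j$'s helper recorded a pull. If it did, the record includes the index in $\{0,\dots,K\}$ and the bit. The record determines $y^j_t$ and $\omega_t^j$ for $j\ne i$.

*Step 1: the base learners nearly follow a function of the record.* This is the usual ODE approximation (Benaïm, 1999). For any player, put $\xi(a)=p_t(a)(1-e^{-\lambda x_t(a)})$. Before mixing, the update maps $p_t$ to $(p_t-\xi)/(1-\|\xi\|_1)$. By (2) and Lemma 1(i),

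$$\|\xi\|_1\le\frac\lambda\rho,\qquad\mathbb E_t\|\xi\|_1^2\le\frac{\lambda^2}\rho,\qquad\mathbb E_t\xi(a)=\lambda p_t(a)\mu_t(a)+O\Big(\frac{\lambda^2}\rho\Big).$$

Write $F(p,\mu)(a)=p(a)(\mu(p)-\mu(a))$. Then

$$p_{t+1}=p_t+\lambda F(p_t,\mu_t)+M_t+O(\lambda^2/\rho+T^{-2}),$$

where $M_t$ is a martingale difference of size $O(\lambda/\rho)$ and variance $O(\lambda^2/\rho)$. Recall that $\lambda\le\rho^3$, $m\le\iota^{-2}\rho^{-3}$ and $\iota\rho\le1$. By Freedman's inequality, with probability $1-T^{-3}$, the last two terms have all partial sums over $J$ bounded by $C\rho$, for all players.

Define $\bar p^j$ by $\bar p^j_{t+1}=\bar p^j_t+\lambda F(\bar p^j_t,\bar\mu_t^j)$, starting from $p^j$ at the beginning of $J$. The means $\bar\mu^j_t$ are computed as if player $i$ used $\bar p^i_t$ and each $l\ne i$ used $\omega_t^l\bar p_t^l+y_t^l$. These are functions of the record.

Player $i$'s helper changes her strategy by at most $\rho$ in total variation, and $F$ is Lipschitz. So $D_t=\sum_j\|p_t^j-\bar p_t^j\|_1$ satisfies

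$$D_t\le C\rho+C\lambda\sum_{s\in J,\,s<t}(D_s+\rho).$$

Since $\lambda m\le1$, Gronwall's inequality gives $D_t\le C_2\rho$ throughout $J$. This holds with probability $1-T^{-3}$ whether the helper is on or off, and $C_2$ does not depend on $c_1$. On this event $|g_J-\bar g_J|\le C\rho m$, where $\bar g_J$ is defined like $g_J$ from $\bar p^i$ and $\bar\mu^i$.

*Step 2: the record has nearly the same law in both cases.* The indices recorded in a round have probabilities determined by the past record. With probability $1-O(\rho)$, nothing is recorded.

Given the full past and these indices, the players' actions are independent. For $j\ne i$, the law of the action is a mixture of $p_t^j$ and point masses, with coefficients determined by the record. Define a *reference kernel* for the next entry of the record by replacing every $p^j_t$ with $\bar p_t^j$ and removing player $i$'s helper.

Each pattern of recorded bits has conditional probability at least $4^{-N}$. So while $D_t\le C_2\rho$, the true kernel is within a factor $1\pm C\rho$ of the reference kernel. The two agree on the outcome that nothing is recorded.

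In both cases, switch to the reference kernel as soon as $D_t>C_2\rho$. This changes the law of the record by at most $T^{-3}$ in total variation. Given the past record, each modified law is a mixture of kernels with the two properties just stated. The density $1+\zeta_t$ between the two modified laws therefore has $|\zeta_t|\le C\rho$, and conditional second moment $\mathbb E\zeta_t^2\le C\rho^3$.

For $c_1$ small enough, Lemma 2 applies to $\bar g_J$. Since $\rho m\ge1$, all error terms are at most $C\rho m$. ∎

### C.4 Summing the Regret over Windows

Let $\Gamma_J$ be the credit before a Stage I window $J$. By (12),

$$\mathbb E_{\rm on}\,g_J\le\mathbb E_{\rm on}\gamma_J/\rho+C\rho m.$$

Given the past, $\mathbb E_{\rm on}\gamma_J=H\,\mathbb E[\gamma_J/(B+\Gamma_J)]$. Because $\gamma_J\le2B$,

$$\sum_J\frac{\gamma_J}{B+\Gamma_J}\le2\sum_J\ln\Big(1+\frac{\gamma_J}{B+\Gamma_J}\Big)\le2\ln(1+2T).$$

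Lemma 3 therefore gives

$$\mathbb E\sum_{J\in\text{Stage I}}g_J\le\frac{4H\ln(1+2T)}\rho+C\rho T\le C\iota^4\rho T.$$

In (11), replace $b_t$ by $\mu_t(p_t)$, as Lemma 1(ii) allows. For every $u\in\mathcal U_S$, Stage I contributes

$$\sum_{t\in\text{Stage I}}\big(\mu_t(p_t)-\mu_t(u_t)\big)\le\sum_{J\in\text{Stage I}}g_J+(S+\lceil T/m\rceil)\frac{C_1\iota}\eta.$$

On the event of (12), Stage II contributes

$$\sum_{t\in\text{Stage II}}\big(\mu_t(p_t)-(1-\rho)z_t-\mu_t(u_t)\big)\le(\rho+2\beta)T+\frac{SC_1\iota}\eta.$$

By (9), the complementary event adds $O(1)$ in expectation. Finally, $S\le\rho^3T$, $\lceil T/m\rceil\le C\iota^2\rho^3T$ and $B\le\sqrt{ST}\le\rho T$. So (10) yields

$$R_S^i\le C\iota^4\rho T\le C\iota^4\big(T/B^{1/3}+S^{1/3}T^{2/3}\big).\qquad∎$$
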